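# Violation Guarantees for Online Quantile Estimation on Bounded Data Using Last Updates and Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the main guarantee of Geebelen et al. for online quantile estimation. For bounded observations, a level $0<\tau<1$ and an estimate that is updated at every step, the violation frequency converges to $1-\tau$ and the associated binomial performance indicator converges to $1/2$. We make three contributions. First, we read off the frequency bound, with the original constant, from the last upward and the last downward update. No invariant interval, induction or contradiction is needed. Second, we replace the central limit theorem by an elementary reflection inequality, which also gives an explicit rate. Third, we treat ties, at which the original algorithm skips its update. The original proof silently excludes skipped updates, and its conclusions can fail when they occur. Our bounds allow any number of them.

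*Keywords:* Quantile Estimation, Online Learning, SLA, Violation Frequency, Binomial Distribution.

## 1. Introduction

A service level agreement (SLA) typically allows a fraction $1-\tau$ of the response times to exceed a predicted value. Geebelen et al. [4] meet this requirement by correcting the prediction online. Given a learning rate $\eta>0$, a starting value $f_1$ and real observations $y_1,y_2,\dots$, their estimator is

$$
f_{t+1}=\begin{cases}
f_t+\eta\tau, & y_t>f_t,\\
f_t-\eta(1-\tau), & y_t<f_t,\\
f_t, & y_t=f_t.
\end{cases}\tag{1}
$$

Step $t$ is a *violation* if $y_t>f_t$. Let $v_t$ be the number of violations in the first $t$ steps. Their second performance indicator is

$$
PI_2(t)=\Pr(X_t\ge v_t),\qquad X_t\sim\mathrm{Bin}(t,1-\tau),\tag{2}
$$

where $v_t$ is treated as a fixed number. Their main guarantee states that $v_t/t\to1-\tau$ for bounded observations [4, Theorem 5]. Its companion states that $PI_2(t)\to1/2$ [4, Theorem 6].

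Both statements need a proviso. The identity on which their proofs rest, [4, Eq. (28)], holds only if no update has been skipped at a tie $y_t=f_t$. Without a condition on ties both statements are false.

We prove both statements in the full generality in which the original argument is valid, and we extend them to sequences with skipped updates. Let $z_t$ be the number of updates skipped in the first $t$ steps. For bounded observations and $0<\tau<1$, the results are as follows:

- The frequency $v_t/t$ converges to $1-\tau$ if and only if $z_t/t\to0$. If no update is skipped, the error bound of [4] holds with the same constant.
- The indicator $PI_2(t)$ converges to $1/2$ if $z_t/\sqrt t\to0$. If no update is skipped, the error is $O(t^{-1/2})$.

Section 2 compares our argument with earlier ones. Section 3 illustrates the idea and the problem caused by ties. Section 4 contains the theorems and their proofs, and Section 5 concludes.

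## 2. Applicability & Related Work

Apart from the treatment of ties, rule (1) is the quantile tracker of online conformal prediction, so the results apply there as well. Three lines of earlier work are relevant.

Firstly, the frequency guarantee has been proved several times. The proofs known to us first establish a bound along the whole trajectory and then convert it into a count of violations. Geebelen et al. [4] assert that every estimate lies in an enlarged interval. Gibbs and Candès [5, Lemma 4.1] prove the corresponding statement by contradiction. Angelopoulos, Candès and Tibshirani [1, Propositions 1 and 2] use an induction with two cases for each side, and [2] extends the approach to other losses. Recent papers still follow this pattern [10, 12].

These proofs are the closest earlier work, and they are already short. Ours uses the same mechanism, namely that the estimate always moves towards the current observation. It inspects only two time steps, so the trajectory bound and its proof disappear. Looking at the last time an event occurred is a standard device, familiar for instance from queueing theory.

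Secondly, the limit of $PI_2$ is obtained in [4] from the central limit theorem. The Berry–Esseen theorem would supply a rate (see [7]). Doerr [3] derives binomial tail bounds tending to $1/2$ from Stirling's formula and the known location of the binomial median. Quoting the central limit theorem takes fewer lines than our Theorem 2, but it leaves the work to that theorem. Our proof uses none of these results. It needs only a ratio of probabilities, Bernoulli's inequality and a variance.

Thirdly, the case $\delta=0$ of our Theorem 2 is the known fact that a binomial distribution has a median between the two integers surrounding its mean [8, 9, 11]. Comparing a distribution with its mirror image is a classical way to locate a median [6]. Wiklund [14] uses a reflection for beta distributions, and medians of negative binomial distributions are studied in [13]. We claim no priority for that case or for the reflection idea. Here the reflection is carried out with an error term, so that no separate estimate of binomial point probabilities is needed.

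## 3. Motivation

### 3.1. Running Example

Take $\tau=0.99$, $\eta=0.1$, $f_1=0$ and $4000$ observations in $[-1,1]$, without ties. A violation adds $0.099$ to the estimate and any other step subtracts $0.001$.

Suppose there are $v\ge1$ violations. Just before the last one, the estimate is at least

$$0.099\,(v-1)-0.001\,(4000-v).$$

It is also below $1$, because an observation exceeds it. Hence $v\le50$. The same count at the last downward step gives $v\ge30$. The target is $40$ violations, and the general proof is this calculation.

### 3.2. Skipped vs. Performed Updates at Ties

Let $y_t=f_1$ for all $t$. Rule (1) never moves, so $v_t=0$ and $PI_2(t)=1$ for all $t$. Thus Theorems 5 and 6 of [4] do not hold exactly as printed.

There are two simple ways to avoid this. One is to lower the estimate at a tie, as in [1]. This is also how [4, Eq. (28)] counts the steps.

The other is to keep (1) and choose the starting value generically. A tie at step $t$ requires $f_1=y_t-\eta\tau i+\eta(1-\tau)j$ for some integers $i,j\ge0$. For a fixed sequence of observations, all but countably many starting values therefore produce no tie.

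## 4. Online Adaptation of a Quantile Estimator

We cover both treatments of ties at once. Every step is of one of three types:

- an *upward* step, by $\eta\tau$, taken exactly when $y_t>f_t$;
- a *downward* step, by $\eta(1-\tau)$, taken when $y_t<f_t$ and allowed when $y_t=f_t$;
- a *skipped* step, allowed only when $y_t=f_t$.

Their numbers among the first $t$ steps are $v_t$, $u_t$ and $z_t$, so that $v_t+u_t+z_t=t$.

Throughout this section, $\eta>0$, $0<\tau<1$, and $f_1$ and all $y_t$ lie in a finite interval $[y_{min},y_{max}]$. Including $f_1$ costs nothing, since the interval can be enlarged. No probabilistic assumption is made on the observations. As in [4], put

$$C=y_{max}-y_{min}+\eta\max(\tau,1-\tau).$$

### 4.1. Violation Frequency

**Theorem 1.** *Under the assumptions above, for every $t\ge1$,*

$$
-(1-\tau)-\frac{f_1-y_{min}}{\eta}\;\le\; v_t-(1-\tau)(t-z_t)\;\le\;\tau+\frac{y_{max}-f_1}{\eta}.\tag{3}
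$$

*In particular, if no update is skipped, then*

$$
\left|\frac{v_t}{t}-(1-\tau)\right|\le\frac{C}{\eta t}\longrightarrow0.\tag{4}
$$

**Proof 1.** Consider the first $t$ steps. Just before the last upward step, the estimate had gone up $v_t-1$ times and down at most $u_t$ times, and it lay below an observation. Hence

$$
f_1+\eta\tau(v_t-1)-\eta(1-\tau)u_t\le y_{max}.
$$

Just before the last downward step, it had gone down $u_t-1$ times and up at most $v_t$ times, and it lay at or above an observation. Hence

$$
f_1+\eta\tau v_t-\eta(1-\tau)(u_t-1)\ge y_{min}.
$$

If one of these steps does not exist, its inequality follows from $y_{min}\le f_1\le y_{max}$. Since $\tau v_t-(1-\tau)u_t=v_t-(1-\tau)(t-z_t)$, the two inequalities are (3). Both bounds in (3) have absolute value at most $C/\eta$, which gives (4). ∎

Inequality (4) is Theorem 5 of [4] together with its error bound [4, Eq. (31)]. The proof is equally valid for $\tau=0$ and $\tau=1$. Dividing (3) by $t$ settles the case of skipped updates.

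**Corollary 1.** *Under the assumptions above, $\limsup_{t\to\infty}v_t/t\le1-\tau$, whatever the number of skipped updates. Moreover, $v_t/t\to1-\tau$ if and only if $z_t/t\to0$.*

### 4.2. Performance Indicator II

It remains to show that a binomial tail starting near the mean has probability near $1/2$. We write the tail in terms of a waiting time and compare the distribution of that waiting time with its mirror image. Below, $x_+=\max(x,0)$.

**Theorem 2.** *Let $X\sim\mathrm{Bin}(n,p)$ with $n\ge1$, $0<p<1$ and $q=1-p$. If $\delta\ge0$ and $a$ is an integer with $a\ge np-\delta$, then*

$$
\Pr(X>a)\le\frac12+\frac{\delta(\delta+\sqrt n)}{npq}.\tag{5}
$$

**Proof 2.** If $a\ge n$, the left side is $0$. If $a<0$, then $\delta>np$ and the right side exceeds $1$. So assume $0\le a<n$ and put $m=n-a$.

Continue the $n$ trials indefinitely, and let $N$ be the number of failures before success number $a+1$. Then $X>a$ if and only if $N<m$. The probabilities

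$$w_j=\Pr(N=j)=\binom{a+j}{j}p^{a+1}q^j$$

satisfy $w_j/w_{j-1}=q(a+j)/j$. For $0\le i<m$, multiply these ratios over $j=m-i,\dots,m+i$, pairing $j=m-l$ with $j=m+l$:

$$
\frac{w_{m+i}}{w_{m-1-i}}
=\frac{qn}{m}\prod_{l=1}^{i}q^2\,\frac{n^2-l^2}{m^2-l^2}
\;\ge\;\Big(\frac{qn}{m}\Big)^{2i+1}
\;\ge\;1-\frac{2(i+1)\delta}{qn}.\tag{6}
$$

The first inequality holds because $n\ge m$. For the second, $m\le qn+\delta$ gives $qn/m\ge1-\varepsilon$ with $\varepsilon=\delta/(qn+\delta)<1$, and $(1-\varepsilon)^{2i+1}\ge1-(2i+1)\varepsilon$ by Bernoulli's inequality.

Multiply (6) by $w_{m-1-i}$ and sum over $0\le i<m$. This gives

$$
\Pr(N\ge m)\ge\Pr(N<m)-\frac{2\delta}{qn}\,E(m-N)_+ .
$$

The two probabilities add up to $1$, so

$$
\Pr(X>a)=\Pr(N<m)\le\frac12+\frac{\delta}{qn}\,E(m-N)_+ .\tag{7}
$$

Finally, $N$ is a sum of $a+1\le n$ independent geometric variables with mean $q/p$ and variance $q/p^2$. Hence

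$$
m-EN\le m-\frac{aq}{p}=\frac{np-a}{p}\le\frac{\delta}{p},
\qquad
E|N-EN|\le\sqrt{\mathrm{Var}\,N}\le\frac{\sqrt n}{p}.
$$

Therefore $E(m-N)_+\le(\delta+\sqrt n)/p$, and (7) gives (5). ∎

**Theorem 3.** *Under the assumptions at the start of Section 4, put $\delta_t=C/\eta+(1-\tau)z_t+1$. For every $t\ge1$,*

$$
\left|PI_2(t)-\frac12\right|\le\frac{\delta_t(\delta_t+\sqrt t)}{t\,\tau(1-\tau)}.\tag{8}
$$

*In particular, $PI_2(t)\to1/2$ if $z_t/\sqrt t\to0$. If no update is skipped, the error is $O(t^{-1/2})$.*

**Proof 3.** By (3), $|v_t-(1-\tau)t|\le\delta_t-1$. Theorem 2 with $n=t$ and $\delta=\delta_t$ therefore applies to both

$$
PI_2(t)=\Pr(X_t>v_t-1)\qquad\text{and}\qquad 1-PI_2(t)=\Pr(t-X_t>t-v_t),
$$

with $p=1-\tau$ in the first case and $p=\tau$ in the second. The two resulting upper bounds give (8). ∎

The case without skipped updates is Theorem 6 of [4], now with a rate. The restriction $0<\tau<1$ is necessary, since otherwise $PI_2$ takes only the values $0$ and $1$.

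### 4.3. Adaptation of the Constant Offset

The final algorithm of [4] applies (1) to the residuals $\log y_t-g(x_t)$, where $g(x)=\sum_i\alpha_ik(x_i,x)+b$ is a fixed, trained kernel estimator. For the radial basis function kernel, $|g|\le\sum_i|\alpha_i|+|b|$. If the response times lie in a compact subinterval of $(0,\infty)$, the residuals are therefore bounded. Theorems 1 and 3 then apply to that algorithm, with the same conditions on skipped updates.

## 5. Conclusion & Future Work

For bounded observations and an estimator that never skips an update, the convergence of the violation frequency follows from two inequalities, one at the last upward step and one at the last downward step. For $0<\tau<1$, the convergence of the performance indicator then follows from the product inequality (6), without a limit theorem. The same argument measures the effect of ties and shows that lowering the estimate at a tie repairs the original statements.

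The constant in (8) has not been optimized and is pessimistic for $\tau$ close to $1$. Improving it while keeping the proof elementary would make the bound more useful for test sets of practical size.
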